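# Noisy PDE Training with Dense Collocation Requires Superlinear Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) are often trained on noisy samples of a solution. For the Hamilton–Jacobi–Bellman (HJB) equation in $n$ space dimensions, Andre-Sloan, Mukherjee and Colbrook proved that training below the noise level on $N$ samples requires model size at least of order $N$. Their argument discards the PDE residual. We keep it, and determine the necessary and sufficient size in bits over all architectures with bounded output. With $N_r$ random collocation points and a residual bounded by $K$, the size is of order $N+NN_rK^{-(n+2)/2}$, plus an explicit logarithmic term, for $K$ between two thresholds. In particular, the smoothest models that fit noise must be as large as the collocation set. If the residual is integrated exactly, the size is infinite for $n=1$, of order $N^2$ for $n=2$, and of order $N\ln N$ for $n\ge3$. For $n=2$ we find the exact constant. We also show there that piecewise polynomial networks need order $N$ parameters at every depth and with unrestricted weights, whereas about $\sqrt N$ suffice without the PDE.

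## 1 Introduction

A PINN (Raissi et al., 2019) approximates the solution of a partial differential equation by minimising a loss that combines the residual of the equation with the error on observed data. Noise puts these terms in conflict, since a function that follows the noise must violate the equation somewhere. It is natural to ask how much model capacity is needed to make both terms small anyway.

Andre-Sloan et al. (2025) gave the first answer. For the HJB equation, they showed that a network with $d_N$ bounded parameters can train to order $\eta$ below the noise variance on $N$ samples only if $d_N\log d_N\gtrsim N\eta^2$. In the probabilistic part of their proof the residual is bounded below by zero. The result is therefore the one that holds for ordinary regression, and the number of collocation points does not appear in it.

This paper determines how far that bound can be improved. The linear order is correct when collocation is sparse. With dense collocation it is too small by an unbounded factor, for every architecture.

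### 1.1 The Setup

We measure a class $\mathcal H$ of predictors by its *size* $\ln|\mathcal H|$, which is proportional to the number of bits needed to store a trained model. The quantity $d_N\log d_N$ above is the size of a discretisation of the weight space. We impose no architecture. The class may depend on the true solution, but not on the random data.

**Question.** *Given $N$ noisy samples and $N_r$ random collocation points, what is the least size of a class that contains a predictor with PINN loss below the noise level?*

The answer also depends on the largest residual $K$ that the predictor is allowed to have anywhere in the domain.

### 1.2 Informal Statement of the Main Result

*A predictor below the noise level has spikes at a constant fraction of the samples. It can hide their residual from the collocation points, which takes size about $N+NN_rK^{-(n+2)/2}$. Or it can make the spikes so narrow that their residual is affordable, and then it must store their locations precisely. No method beats the better of these two by more than a constant factor.*

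Four cases of Theorem 4.1 are listed below.

| Regime | Order of the least size |
|---|---|
| $K$ of the smallest feasible order, $N^{2/(n+2)}$ | $N+N_r$ |
| Integrated residual, $n=1$ | $\infty$ |
| Integrated residual, $n=2$ | $N^2$ |
| Integrated residual, $n\ge3$ | $N\ln N$ |

The case $n=2$ is the dimension of the HJB experiment of Andre-Sloan et al. There, Theorem 4.4 gives the exact trade-off between size and loss, and Theorem 4.5 bounds the number of real parameters with no restriction on depth or weights.

**Method of Proof.** The lower bound has three steps.

- Lemma 4.7 uses the Cole–Hopf transform to show that the heat potential of the residual is large at many well-separated samples.
- Lemma 4.8 shows that, in a class of size $S$, the residual of a successful predictor is bounded in $L^2$ outside a set of volume $O(S/N_r)$.
- Lemma 4.9 shows that the spikes produced by the $L^2$ part occupy a very small volume. A small class cannot place such a set on many random samples.

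## 2 Related Works

The closest work is Andre-Sloan et al. (2025), whose bound is the best we know of for this problem. It follows the covering argument of Bubeck and Sellke (2021), which Mukherjee and Roy (2024) applied to operator networks. Shmalo (2026) proves a law of robustness for two-layer networks with arbitrary weights. These laws of robustness obtain their gain from high dimension. Ours comes from the equation, in fixed dimension, with $K$ in the role of the Lipschitz constant.

Doumèche et al. (2023) and Langer (2026) construct networks that have small loss at the collocation points and are far from the solution. Andersen and Matsubara (2026) observe such overfitting in training, and note that more collocation points make it harder. Theorem 4.1 quantifies this cost for noisy data. Wang et al. (2022) show that a small $L^2$ residual need not imply accuracy for HJB equations in high dimension.

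It is well known that narrow spikes defeat a Sobolev penalty of low order; see Nadler et al. (2009). Logarithmic spikes in the critical dimension are due to Moser (1971). Our construction of them from a truncated kernel follows Adams (1988), and the splitting of a potential into near and far parts is Hedberg's (1972). Our contribution is to compute how much information such spikes require.

Vardi et al. (2021) memorise $N$ polynomially separated points with $\tilde O(\sqrt N)$ parameters. Siegel (2023) shows by counting sign patterns that order $N$ parameters are needed for worst-case data with exponentially small separation. Theorem 4.5 uses the same count, together with a large ghost sample as in Komlós et al. (1992). Our data are random and polynomially separated, and the exponentially small scale is created by the PDE.

## 3 Mathematical Setup of the HJB PINN Loss

Fix $n\ge1$ and put $q=n+2$. Let $\mu$ be the uniform distribution on $D=[-B,B]^n\times[0,T]$, whose points are written $z=(x,t)$. Set
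$$\mathcal Lu=\partial_tu-\Delta u+|\nabla u|^2,$$
where $\nabla$ and $\Delta$ act on $x$. Let $u^*\in C^\infty(D)$ satisfy $\mathcal Lu^*=0$, and put $g=u^*(\cdot,0)$.

**Definition 3.1 (Data and loss).** The samples $z_1,\dots,z_N$ and the collocation points $\zeta_1,\dots,\zeta_{N_r}$ have law $\mu$. The labels are $y_i=u^*(z_i)+\xi_i$, where the $\xi_i$ are copies of a variable $\xi$ with mean zero, variance $\sigma^2>0$ and $|\xi|\le M$. All the $z_i,\zeta_j,\xi_i$ are independent. For arbitrary initial points $x_{0j}$ and weights $\lambda_0\ge0$, $\lambda_s>0$, define
$$\hat R(h)=\frac1{N_r}\sum_{j}\mathcal Lh(\zeta_j)^2+\frac{\lambda_0}{N_0}\sum_{j}\big(h(x_{0j},0)-g(x_{0j})\big)^2+\frac{\lambda_s}N\sum_{i}\big(h(z_i)-y_i\big)^2 .$$
For $N_r=\infty$ the first term is $\int(\mathcal Lh)^2d\mu$.

**Definition 3.2 (Predictors and size).** Fix $C_1\ge\|u^*\|_\infty+M+1$ and $\eta\in(0,\sigma^2)$. A *predictor* is any $h\in C^2(D)$ with $|h|\le C_1$. It is *good* if $\hat R(h)\le\lambda_s(\sigma^2-\eta)$. A *class* is a deterministic finite set of predictors. For $K\in(0,\infty]$, let $S(N,N_r,K)$ be the least size of a class whose members satisfy $\|\mathcal Lh\|_\infty\le K$ and which contains a good predictor with probability at least $1/2$. If there is none, $S=\infty$.

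The noise level is $\lambda_s\sigma^2$ because this is the expected loss of $u^*$. Andre-Sloan et al. use the level $\sigma^2$, which is the same for $\lambda_s=1$. For $\lambda_s<1$, the function $u^*$ already falls below $\sigma^2$.

Throughout, $N$ is sufficiently large. Constants $c,C>0$ may depend on the fixed quantities above, but not on $N$, $N_r$ or $K$. "With high probability" means with probability tending to one as $N\to\infty$.

## 4 Main Results

Define the cost per sample of hiding the residual by
$$H=1+\ln_+\frac{N_r}{KN^{n/q}}+\frac{N_r}{K^{q/2}},$$
with $H=\infty$ if $N_r=\infty$. The cost per sample of paying for the residual, and the value of $K$ at which this becomes possible, are
$$\big(P,\;K_*(a)\big)=\begin{cases}(\infty,\ \infty)&n=1,\\ (N,\ e^{aN})&n=2,\\ (\ln N,\ aN^{2/(n-2)})&n\ge3.\end{cases}$$

**Theorem 4.1.** *There are constants $c,C>0$ such that $S=S(N,N_r,K)$ satisfies the following.*

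1. *If $K\le cN^{2/q}$, then $S=\infty$.*
2. *Always $S\ge cN\min(H,P)$. If $K\le K_*(c)$, then $S\ge cNH$.*
3. *If $K\ge CN^{2/q}$, then $S\le CNH$. If $K\ge K_*(C)$, then $S\le CNP$.*

**Remark 4.2 (When the linear bound is sharp).** This determines $S$ up to constants outside the two transition windows for $K$. For $K\ge CN^{2/q}$, the size is of order $N$ exactly when $N_r=O(KN^{n/q})$. Read as a law of robustness, part 2 says that a successful class of size $S$ needs $K\ge\min\{c(NN_r/S)^{2/q},K_*(c)\}$.

**Corollary 4.3 (Parameter counts).** *Let $h_w$ be indexed by $w\in\mathbb R^{d_N}$ with $|w|\le W$. Suppose that $w\mapsto h_w$ and $w\mapsto\mathcal Lh_w$ are $J$-Lipschitz into $L^\infty(D)$. If with probability at least $1/2$ some $h_w$ is a good predictor with $\|\mathcal Lh_w\|_\infty\le K$, then $d_N\ln(1+CJW)$ obeys the lower bounds of Theorem 4.1.*

This applies to the class of Andre-Sloan et al. whenever its frozen outer function has a Lipschitz Hessian, as in their sigmoid and tanh examples. It also applies to smooth deep networks with every layer trained.

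**Theorem 4.4 (The exact law in two dimensions).** *Let $n=2$ and $N_r=\infty$, and let $\xi$ be symmetric. For $\beta>0$ define $\gamma$, the unique $\tau>0$, and $\Phi$ by*
$$\gamma=\frac{16\pi}{\beta\lambda_s|D|},\qquad\tau=\gamma\,\mathbb E(|\xi|-\tau)_+,\qquad\Phi=\mathbb E\min(\xi^2,\tau|\xi|).$$
*Fix $\delta>0$. For every sequence of classes of size at most $\beta N^2$, with high probability $\min_h\hat R(h)\ge\lambda_s\Phi-\delta$. For some such sequence, with high probability $\min_h\hat R(h)\le\lambda_s\Phi+\delta$.*

The optimal construction fits a soft-thresholded copy of the noise. For $\xi=\pm\sigma$ we get $\Phi=\sigma^2\gamma/(1+\gamma)$, and hence
$$S(N,\infty,\infty)=(1+o(1))\,\frac{16\pi}{\lambda_s|D|}\cdot\frac{\eta}{\sigma^2-\eta}\,N^2 .$$

**Theorem 4.5 (Any depth and any weights).** *Let $n=2$ and $N_r=\infty$. Fix a $C^2$ piecewise polynomial activation with finitely many pieces. Consider a feedforward architecture of any depth with $d_N$ weights and biases, which may take arbitrary real values. If it realises a good predictor with probability at least $1/2$, then $d_N\ge cN$, where $c$ also depends on the activation.*

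For the supervised term alone this is false. The $\tilde O(\sqrt N)$ construction of Vardi et al. (2021) carries over to the activation $x_+^3$, since three such units approximate a ReLU uniformly well. Section 5 gives networks that match Theorem 4.5, and that match the collocation bound of Corollary 4.3 up to a logarithm.

### 4.1 Proof of the Main Results

We use the parabolic metric $\|z\|=\max(|x|_\infty,|t|^{1/2})$. Its closed balls $Q(z,r)$ have volume $2^{n+1}r^q$. Put $D_r=\{z:Q(z,r)\subset D\}$. Let $\Box=\partial_t-\Delta$ and let $G$ be the heat kernel. Then
$$0\le G\le C\|z\|^{-n},\qquad|\nabla G|\le C\|z\|^{-n-1},\qquad|\partial_tG|\le C\|z\|^{-n-2},\qquad\int_{Q(0,r)}G\le r^2 .$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $Q(0,1/2)$ and supported inside $Q(0,1)$. Set $\chi_r=\chi(x/r,t/r^2)$ and $G_r=\chi_rG$. Then $\Box G_r=\delta_0-\phi_r$, where $\phi_r=r^{-q}\phi_1(x/r,t/r^2)$ is smooth, is supported in $Q(0,r)$, and has integral one. Thus
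$$u=\phi_r*u+G_r*\Box u\quad\text{on }D_r,\qquad u\in C^2(D).\tag{1}$$
For a predictor $h$ we write $f=\mathcal Lh$ and $v=e^{-h}$, both extended by zero outside $D$. The Cole–Hopf identity is $\Box v=-vf$ on $D$.

For $n=2$ we need two further facts:
$$\|G_r-G_{re^{-l}}\|_2^2=\frac l{4\pi}+O(1)\quad(l\ge0),\qquad\big\||\nabla G_r|*u\big\|_4\le C\|u\|_2 .\tag{2}$$
For the first, $\int G(x,t)^2dx=1/(8\pi t)$. By scaling, the integral of $G^2$ over $\{t\le s^2,|x|_\infty>s\}$ is a finite number independent of $s$. Hence $\int_{s<\|z\|\le s'}G^2=\ln(s'/s)/(4\pi)$, and the cutoffs change this by $O(1)$. The second is the weak Young inequality $\|k*u\|_4\le C\|k\|_{L^{4/3,\infty}}\|u\|_2$ (Lieb and Loss, 2001, Section 4.3), applied with $|\nabla G_r|\le C\|z\|^{-3}$.

The following six lemmas are proved in Appendix A.

**Lemma 4.6 (Coarse part).** *Let $0<\epsilon,\rho\le1$. Partition $D$ into $N_c\le C(\epsilon\rho)^{-q}$ cells of diameter at most $\epsilon\rho$. Let $\mathcal G$ be the set of functions that are constant on cells with values in $\epsilon\mathbb Z\cap[-C_1,C_1]$. Each predictor $h$ has a coarse part $\bar h\in\mathcal G$ with*
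$$|h(z)-\bar h(z')|\le C\epsilon+C\,(G_\rho*|f|)(z)\qquad\text{for }z\in D_\rho,\ \|z-z'\|\le\epsilon\rho.\tag{3}$$
*If the $p_i$ are i.i.d., centred, bounded by $M$ and independent of the sample locations, then*
$$\mathbb E\max_{\bar h\in\mathcal G}\Big|\frac1N\sum_ip_i(\bar h-u^*)(z_i)\Big|\le C\sqrt{N_c/N}.\tag{4}$$

**Lemma 4.7 (Good predictors have spikes).** *There are constants $\epsilon,A,\alpha,\alpha',\theta>0$ such that the following hold with $\rho=(A/N)^{1/q}$.*

*(a) If $z\in D_\rho$ and $|h-\bar h|(z)\ge\alpha$, then $(G_\rho*|f|)(z)\ge2\alpha'$.*

*(b) With probability at least $0.9$, every good predictor has a set $I$ of at least $\theta N$ indices for which $|h-\bar h|(z_i)\ge\alpha$ and the boxes $Q(z_i,2\rho)$ are disjoint subsets of $D$.*

**Lemma 4.8 (A small class hides little).** *Let a class have size $S$, and put $V=(S+3)/N_r$. With probability at least $0.95$, every good member satisfies $\int_D\min(f^2,1/V)\le C$.*

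**Lemma 4.9 (Affordable spikes are narrow).** *Take $\rho,\alpha'$ from Lemma 4.7 and fix $\Lambda>0$. For suitable constants depending on $\Lambda$, let $r_N$ be $0$, $e^{-cN}$ or $CN^{-1/(n-2)}$ according as $n=1$, $n=2$ or $n\ge3$. If $u$ is bounded and $\|u\|_2^2\le\Lambda$, then*
$$U(u)=\Big\{z:\ (G_\rho*|u|)(z)\ge\alpha',\ \int_{Q(z,\rho)}u^2\le\Lambda/N\Big\}$$
*has volume at most $Cr_N^4$. It is empty if $r_N^2\|u\|_\infty<\alpha'/2$.*

**Lemma 4.10 (Bumps).** *If $K\ge CN^{2/q}$, then $S(N,N_r,K)\le CNH$. If $n\ge3$ and $K\ge K_*(C)$, then $S(N,N_r,K)\le CN\ln N$.*

**Lemma 4.11 (Logarithmic spikes).** *Let $n=2$. Let $a,b$ be finitely valued functions of $\xi$ with $|a|\le M$, $b\ge0$, and $b>0$ wherever $a\ne0$. There are classes of size at most $(\mathbb Eb+o(1))N^2$, with residuals bounded by $e^{C_bN}$, which with high probability contain a predictor with zero initial loss and*
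$$\frac1N\sum_i(h(z_i)-y_i)^2\le\mathbb E(\xi-a)^2+o(1),\qquad\|f\|_2^2\le16\pi\,\mathbb E[a^2/b]+o(1).$$
*Here $0/0=0$. The predictor does not depend on the collocation points.*

**Proof of Theorem 4.1.** Part 1 follows from Lemma 4.7, because $G_\rho*|f|\le\rho^2K$.

Part 3 is Lemma 4.10, except for the bound $CN^2$ when $n=2$. For this, apply Lemma 4.11 with $a$ close to $\xi$ and $b$ a large constant. By Markov's inequality, the collocation term is at most $10\int f^2d\mu$ with probability at least $0.9$.

For part 2, take a class of size $S$ that succeeds with probability at least $1/2$. A fixed predictor has expected squared data error at least $\sigma^2$. By Hoeffding's inequality it is good with probability at most $e^{-cN}$. Hence $S\ge cN$.

We record a union bound. Suppose that each member $h$ is assigned a deterministic set of $\mu$-measure at most $p$. Some such set contains $m$ samples with probability at most $e^S(eNp/m)^m$. If this happens for $m=\lceil\theta N/4\rceil$ with probability at least $1/6$, then
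$$S+2\ge\frac{\theta N}4\ln\frac{\theta}{4ep}.\tag{5}$$

Delete the members that violate the inequality of Lemma 4.8. For the others put $E=\{f^2>1/V\}$, $f_2=f\mathbf 1_E$ and $f_1=f-f_2$. Then
$$\|f_1\|_2\le C,\qquad|E|\le CV,\qquad|f_1|,|f_2|\le K .$$
With probability at least $0.35$, a remaining member has a set $I$ as in Lemma 4.7. At each index of $I$, one of $G_\rho*|f_1|$ and $G_\rho*|f_2|$ is at least $\alpha'$. So one of the following two events has probability at least $1/6$.

**Case 1 (paying).** Some member has $(G_\rho*|f_1|)(z_i)\ge\alpha'$ at $\theta N/2$ or more samples with disjoint boxes $Q(z_i,\rho)$.

For a large constant $\Lambda$, at most $\theta N/4$ of these boxes have $\int f_1^2>\Lambda/N$. Thus $U(f_1)$ contains at least $\theta N/4$ samples. By Lemma 4.9, this forces $n\ge2$ and $K\ge\alpha'/(2r_N^2)>K_*(c)$ for small $c$. Applying (5) with $p=Cr_N^4$ gives $S\ge cNP$.

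**Case 2 (hiding).** The same holds with $f_2$ in place of $f_1$.

Here $N_r<\infty$, since otherwise $f_2=0$. We may also assume $K<\infty$, since otherwise $H=1$. For any set $E'$, splitting at radius $|E'|^{1/q}$ gives $\int_{E'}G\le C|E'|^{2/q}$. Each of the disjoint boxes therefore has $|E\cap Q(z_i,\rho)|\ge cK^{-q/2}$. Summing gives $V\ge cNK^{-q/2}$, so
$$S\ge cNN_rK^{-q/2}.$$

Next put $s=S/N\ge c$ and $X=N_r/(KN^{n/q})$. By Markov's inequality, the set $\{G_\rho*|f_2|\ge\alpha'\}$ has volume at most $C\rho^2KV\le Cs/X$. Now (5) gives $\ln X\le Cs+\ln(Cs)\le C's$. The three lower bounds on $S$ together give $S\ge cNH$. ∎

**Proof of Corollary 4.3.** Consider the weights for which $h_w$ is a predictor with $\|\mathcal Lh_w\|_\infty\le K$, and take a maximal $(c/J)$-separated subset. It has at most $(1+CJW)^{d_N}$ elements. By the triangle inequality, $\hat R(h_w)^{1/2}$ is $CJ$-Lipschitz in $w$. For small $c$, the resulting class therefore succeeds with $\eta/2$ in place of $\eta$. ∎

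**Proof of Theorem 4.4.** Let $p$ be $\xi$ clipped to $[-\tau,\tau]$, and define $p_i$ likewise. By symmetry $\mathbb Ep=0$. The definition of $\tau$ gives
$$\mathbb E|\xi-p|=\tau/\gamma,\qquad\Phi=\mathbb E[p\xi]=\mathbb Ep^2+\tau^2/\gamma.\tag{6}$$

For the upper bound, use Lemma 4.11 with $b=\beta'|a|/\mathbb E|a|$ and $\beta'<\beta$. It gives
$$\hat R(h)/\lambda_s\le\mathbb E(\xi-a)^2+(\beta/\beta')\,\gamma\,(\mathbb E|a|)^2+o(1).$$
By (6), the main term tends to $\Phi$ as $a\to\xi-p$ uniformly and $\beta'\to\beta$.

For the lower bound, note that $\Phi\le\sigma^2$. We may therefore delete all members with $\|f\|_2^2>\lambda_s\sigma^2|D|$. Apply Lemma 4.6 with $\rho=N^{-1/5}$ and $\epsilon=1/\ln N$, so that $N_c=o(N)$. Put $r=N^{-2}$ and $Q_i=Q(z_i,r)$. All estimates below hold with high probability, uniformly over the class.

*Step 1: most samples see little residual.* The $Q_i$ are disjoint, and only $o(N)$ samples lie outside $D_{2\rho}$. By Chernoff's bound on a grid of mesh $\rho$, no point lies in more than $CN^{1/5}$ of the boxes $Q(z_i,2\rho)$. Call $i$ *regular* for $h$ if $z_i\in D_{2\rho}$ and $\int_{Q(z_i,2\rho)}f^2\le N^{-3/4}$. These integrals sum to at most $CN^{1/5}$, so all but $o(N)$ indices are regular.

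*Step 2: the nonlinear term is negligible.* Differentiating (1) for $v$ gives $|\nabla h|\le C/\rho+C|\nabla G_\rho|*|f|$ on $D_\rho$. Put $F=\Box h=f-|\nabla h|^2$. By (2),
$$\|F\|_{L^2(D_\rho)}\le CN^{2/5},\qquad\|\nabla h\|_{L^4(Q_i)}\le Cr/\rho+CN^{-3/8}\quad(i\text{ regular}).$$
For regular $i$ we thus have $\|F\|_{L^2(Q_i)}\le\|f\|_{L^2(Q_i)}+CN^{-3/4}$. Therefore
$$\Big(\sum_{i\text{ regular}}\|F\|_{L^2(Q_i)}^2\Big)^{1/2}\le\|f\|_2+o(1).\tag{7}$$

The kernel $|\phi_r|*G_\rho$ is supported in $Q(0,2\rho)$ and bounded by $C\max(r,\|z\|)^{-2}$. Its $L^2$ norm is $O(\sqrt{\ln N})$. Integrating (3), with $z'=z_i$, against $|\phi_r|$ gives $(\phi_r*h)(z_i)=\bar h(z_i)+o(1)$ for regular $i$. By (1),
$$(h-\bar h)(z_i)=(G_r*F)(z_i)+o(1)\qquad(i\text{ regular}).\tag{8}$$

*Step 3: the size limits how narrow the spikes are.* For $z\in D_{2\rho}$, let $\ell_h(z)$ be the least integer $l\ge0$ with $|(G_{re^{-l}}*F)(z)|\le1/N$. Set $\ell_h=0$ elsewhere. The inequalities of Chebyshev and Young give
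$$\mu(\ell_h>l)\le CN^2(re^{-l})^4N^{4/5}\le e^{-4l}.$$
So $\int e^{\kappa\ell_h}d\mu\le CN$ for $\kappa=4-1/N$. By Markov's inequality and a union bound, every member satisfies $\kappa\sum_i\ell_h(z_i)\le\beta N^2+2N\ln N$.

For regular $i$, (2) and the definition of $\ell_h$ give
$$|(G_r*F)(z_i)|\le\Big(\frac{\ell_h(z_i)}{4\pi}+C\Big)^{1/2}\|F\|_{L^2(Q_i)}+\frac1N .$$
Sum this using Cauchy–Schwarz, (7) and (8). At the other indices use $|h-\bar h|\le2C_1$. We obtain
$$m:=\frac1N\sum_i|h-\bar h|(z_i)\le\sqrt{\frac\beta{16\pi}}\,\|f\|_2+o(1).$$
The residual term of $\hat R(h)/\lambda_s$ is therefore at least $\gamma m^2-o(1)$.

*Step 4: duality.* We have $(y_i-h(z_i))^2\ge2p_i(y_i-h(z_i))-p_i^2$, and
$$y_i-h(z_i)=\xi_i-(h-\bar h)(z_i)-(\bar h-u^*)(z_i).$$
By (4), the last term contributes $o(1)$ to the average. Hence, using (6),
$$\hat R(h)/\lambda_s\ge\mathbb E[2p\xi-p^2]-2\tau m+\gamma m^2-o(1)=\Phi+\gamma(m-\tau/\gamma)^2-o(1).\qquad∎$$

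**Proof of Theorem 4.5.** By continuity, after halving $\eta$ and increasing $C_1$ we may restrict to rational weights. All events below are then measurable.

With probability at least $0.4$, some good network $h_w$ has a set $I$ as in Lemma 4.7. It satisfies $\|f\|_2\le C$. Let $\Omega$ be the union of the cells in which every point $z$ has $\int_{Q(z,\rho)}f^2\le\Lambda/N$. The boxes $Q(z_i,2\rho)$, $i\in I$, are disjoint. So for a large constant $\Lambda$ the set
$$U=\{z\in D_\rho\cap\Omega:\ |h_w-\bar h|(z)\ge\alpha\}$$
contains at least $m=\lceil\theta N/2\rceil$ samples. By Lemmas 4.7(a) and 4.9, $\mu(U)\le e^{-c_0N}$ for a constant $c_0>0$. Let $\mathcal U$ consist of all sets of this form with measure at most $e^{-c_0N}$, as $w$, $\bar h\in\mathcal G$ and the union of cells $\Omega$ vary.

Draw $N'=\lfloor e^{c_0N}/2\rfloor$ further independent points from $\mu$. With probability at least $0.2$, some $U\in\mathcal U$ contains at least $m$ samples and none of the new points. Condition on the unordered set of all $N+N'$ points. A given subset with at least $m$ elements consists only of samples with probability at most $(N/N')^m$. So on some set of $N+N'$ points, $\mathcal U$ cuts out at least $0.2(N'/N)^m\ge e^{cN^2}$ subsets.

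We now bound this number from above. The pair $(\Omega,\bar h)$ takes at most $e^{CN}$ values. Fix an input and the polynomial piece used by each of the at most $d_N$ units. Every preactivation, and the output, is then a polynomial in $w$ of degree at most $e^{Cd_N}$. We compare these with the breakpoints of the activation and with the values $\bar h\pm\alpha$. Given $(\Omega,\bar h)$, membership of one point in $U$ is thus determined by the signs of $e^{Cd_N}$ polynomials.

By Warren's theorem, $k\ge d$ polynomials of degree at most $\Delta$ in $d$ variables have at most $(8e\Delta k/d)^d$ sign patterns in $\{-,0,+\}^k$ (Goldberg and Jerrum, 1995). Hence $cN^2\le CN+Cd_N(d_N+N)$, which gives $d_N\ge c'N$. ∎

## 5 Explicit Networks

The classes of Lemmas 4.10 and 4.11 are optimised for size in bits. We now give ordinary networks that match the parameter bounds.

**Proposition 5.1.** *Let $u^*=0$. In each of the following cases, an architecture of bounded depth with activation $x_+^3$ realises a good predictor with probability at least $1/2$.*

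*(a) $n=2$, $N_r=\infty$ and $d_N\le CN$.*

*(b) $N_r<\infty$, $CN^{2/q}\le K<\infty$ and $d_N\le CN(1+N_rK^{-q/2})$. Here $\|\mathcal Lh\|_\infty\le K$ and the weights are polynomially bounded in $NN_rK$.*

**Proof.** Since $x^3=x_+^3-(-x)_+^3$, finite differences compute the identity, squares and products with $O(1)$ units. The spline
$$\omega(x)=1-\tfrac16\sum_{j=0}^3(-1)^j\tbinom3j(3x-3-j)_+^3$$
decreases from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$. Put $\nu_{z',r}(z)=(|x-x'|^4+(t-t')^2)/r^4$.

(a) Let $r=N^{-2}$ and $\nu_i=\nu_{z_i,r}$. With high probability the sets $\{\nu_i\le2\}$ are disjoint and miss $t=0$. Define
$$\nu=1+\sum_i\omega(\nu_i)(\nu_i-1),\qquad h=\Big(\sum_iy_i\,\omega(\nu_i)\Big)\cdot\frac1m\sum_{l=1}^m\omega(2^l\nu).$$
This takes $O(N+m)$ parameters. On $\{\nu_i\le1\}$ we have $h=y_im^{-1}\sum_l\omega(2^l\nu_i)$, so $h(z_i)=y_i$. Outside these sets $\nu\ge1$ and $h=0$.

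On the shell $2^{-l}\le\nu_i\le2^{1-l}$ only one summand varies. With $s=r2^{-l/4}$, the shell has volume $O(s^4)$, and $|\mathcal Lh|\le C/(ms^2)$ on it. Hence $\int(\mathcal Lh)^2\le CN/m$. Take $m$ to be a large multiple of $N$.

(b) Let $r=A_1K^{-1/2}$ with $A_1$ a large constant. Discard the samples within $10r$ of another sample or of $\partial D$. The expected discarded fraction is small when $K\ge CN^{2/q}$ with $C$ large. Let $h_0=\sum_iy_i\,\omega(\nu_{z_i,r})$, summed over the rest. Then $|\nabla h_0|\le C/r$ and $|\mathcal Lh_0|\le C/r^2$.

With probability at least $0.9$, the support of $h_0$ contains at most $CNN_rr^q$ collocation points. For each such point $\zeta$, subtract $\mathcal Lh_0(\zeta)(t-t_\zeta)\,\omega(\nu_{\zeta,s})$, where $s=(NN_rK)^{-2}$. With high probability these corrections have disjoint supports, none of which contains a second collocation point. The residual then vanishes at every collocation point. Each correction has value $O(s^2/r^2)$, gradient $O(s/r^2)$ and image $O(1/r^2)$ under $\Box$. So the data error changes by $o(1)$, and $|\mathcal Lh|\le C/r^2\le K$. ∎

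## 6 Conclusion

The PDE residual changes how much capacity is needed to train below the noise level. The linear bound of Andre-Sloan et al. has the right order for $N_r=O(KN^{n/(n+2)})$. Beyond that, every model must spend additional bits on avoiding the collocation points or on locating the samples. In two space dimensions with an integrated residual, the cost is quadratic in $N$, with an explicit constant.

The results have limits. Like the earlier bound, they assume bounded predictors. The constants in Theorem 4.1 depend on $n$ and $\eta$, and we have not optimised this dependence. The training points must be random and unknown to the class, since a fixed grid could be built into an architecture. We have not treated noisy initial data, or the question of whether gradient methods find the predictors constructed here.

## Appendix A. Proofs of Intermediate Lemmas

**Proof of Lemma 4.6.** Since $|v|\le e^{C_1}$, the function $\phi_\rho*v$ varies by at most $C\epsilon$ over distance $2\epsilon\rho$. On each cell, take its value at one point and clip it to $[e^{-C_1},e^{C_1}]$. Apply $-\ln$ and round towards zero to $\epsilon\mathbb Z$. This defines $\bar h$. By (1), $|v-\phi_\rho*v|\le e^{C_1}G_\rho*|f|$ on $D_\rho$. Clipping does not increase the distance to $v(z)$, and the logarithm is Lipschitz on the clipping interval. This proves (3).

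For (4), the terms involving $\bar h$ are at most $C_1N^{-1}\sum_{\text{cells}}\big|\sum_{z_i\in\text{cell}}p_i\big|$. By Cauchy–Schwarz, this has expectation at most $C_1M\sqrt{N_c/N}$. The terms involving $u^*$ contribute $O(N^{-1/2})$. ∎

**Proof of Lemma 4.7.** Put $\alpha=\eta/(8M)$, and choose $\epsilon$ so that the term $C\epsilon$ in (3) is at most $\alpha/2$. This gives (a).

Choose $A$ large. By (4) and the law of large numbers, with probability at least $0.95$,
$$\frac1N\sum_i\xi_i^2\ge\sigma^2-\frac\eta4,\qquad\max_{\bar h\in\mathcal G}\Big|\frac1N\sum_i\xi_i(\bar h-u^*)(z_i)\Big|\le\frac\eta8 .$$
A good predictor satisfies
$$\sigma^2-\eta\ge\frac1N\sum_i\xi_i^2-\frac2N\sum_i\xi_i(h-u^*)(z_i).$$
On the event above it follows that $N^{-1}\sum_i|h-\bar h|(z_i)\ge2\alpha$. Since $|h-\bar h|\le2C_1$, at least $\theta_0N$ indices have $|h-\bar h|(z_i)\ge\alpha$, where $\theta_0=\alpha/(2C_1)$.

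Call two samples neighbours if their distance is at most $4\rho$. The expected number of such pairs is at most $CAN$. So for a large constant $A'$, with probability at least $0.95$, at most $\theta_0N/2$ samples have more than $A'$ neighbours or lie outside $D_{2\rho}$. Remove these from the indices found above. Greedy selection among the rest gives (b), with $\theta=\theta_0/(2A'+2)$. ∎

**Proof of Lemma 4.8.** For $N_r=\infty$ we have $1/V=\infty$, and the claim follows from the definition of a good predictor. Otherwise use $e^{-x}\le1-\frac12\min(x,1)$ for $x\ge0$. For a fixed member,
$$\mathbb P\Big(\sum_jf(\zeta_j)^2\le N_r\lambda_s\sigma^2\Big)\le e^{VN_r\lambda_s\sigma^2}\Big(\int e^{-Vf^2}d\mu\Big)^{N_r}\le\exp\Big[(S+3)\Big(\lambda_s\sigma^2-\frac12\int\min(f^2,1/V)\,d\mu\Big)\Big].$$
If the last integral exceeds $2\lambda_s\sigma^2+2$, this is at most $e^{-S-3}$. Sum over the class and use $e^{-3}<0.05$. ∎

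**Proof of Lemma 4.9.** We have
$$\int_{r_N<\|z\|\le\rho}G^2\le C\int_{r_N}^1s^{1-n}ds.$$
With suitable constants in $r_N$, this is at most $\alpha'^2N/(4\Lambda)$. By Cauchy–Schwarz, this part of the kernel contributes at most $\alpha'/2$ at any point of $U(u)$. Hence $k*|u|\ge\alpha'/2$ on $U(u)$, where $k=G\mathbf 1_{Q(0,r_N)}$ and $\|k\|_1\le r_N^2$. The second claim follows at once. The first follows from Chebyshev's inequality and $\|k*|u|\|_2^2\le r_N^4\Lambda$. ∎

**Proof of Lemma 4.10.** For the first claim we may assume that $N_r$ and $K$ are finite. Fix a small $\epsilon>0$. In this proof, constants depend on $\epsilon$ only when marked.

*The bump.* For $0<\delta\le1/2$, let $\omega_\delta$ be a smooth cutoff with values in $[0,1]$. It is supported in $[-1,1]$, equals $1$ on $[-1+\delta,1-\delta]$, and satisfies $|\omega_\delta^{(k)}|\le C\delta^{-k}$ for $k=1,2$. Put
$$\psi(x,t)=e^{-n\pi^2t/4}\,\omega_\delta(t/\epsilon)\prod_{l=1}^n\omega_\delta(x_l)\cos(\pi x_l/2).$$
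Without the cutoffs this solves the heat equation. So $\Box\psi$ vanishes outside a layer of volume $C\delta$. The cosine is $O(\delta)$ wherever its own cutoff varies, and therefore $|\Box\psi|\le C_\epsilon/\delta$. Also $0\le\psi\le1+C\epsilon$, and $\psi=1+O(\epsilon)$ on $Q(0,\epsilon)$.

*The scales.* With $A_1$ a large constant depending on $\epsilon$, put
$$r=A_1K^{-1/2},\qquad\varrho_1=(\epsilon/N)^{1/q},\qquad\varrho_2=\big(\epsilon/(N_rr^2)\big)^{1/n},$$
$$\varrho=\max\{r,\min(\varrho_1,\varrho_2)\},\qquad\delta=r^2/(2\varrho^2).$$
The hypothesis on $K$ ensures that $r\le\varrho\le\varrho_1$. Discard the samples within $10\varrho$ of another sample or of $\partial D$. Their expected fraction is $O(\epsilon)$. Round each remaining $z_i$ to a point $\hat z_i$ of a fixed $\epsilon\varrho$-net, and round $y_i$ to $\hat y_i\in\epsilon\mathbb Z$. Define
$$v=e^{-u^*}+\sum_i\big(e^{-\hat y_i}-e^{-u^*(\hat z_i)}\big)\,\psi\Big(\frac{x-\hat x_i}\varrho,\frac{t-\hat t_i}{\varrho^2}\Big),\qquad h=-\ln v .$$

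On the $i$th bump, $v$ is within $O(\epsilon)$ of a convex combination of $e^{-\hat y_i}$ and $e^{-u^*(\hat z_i)}$. So $v>0$ and $|h|\le C_1-1/2$. The error at each retained sample is $O(\epsilon)$, and the initial loss is zero. Moreover $F=\Box v$ satisfies $|F|\le C_\epsilon r^{-2}$.

The function $h$ is specified by at most $N$ pairs $(\hat z_i,\hat y_i)$ out of $C_\epsilon\varrho^{-q}$. The logarithm of the number of choices is at most
$$N\ln\frac{C_\epsilon}{N\varrho^q}\le C_\epsilon N\Big(1+\ln_+\frac{N_r}{KN^{n/q}}\Big).\tag{9}$$
It remains to make the residual vanish at the collocation points.

*Case 1: $\varrho_2\ge r$.* Each rescaled layer has volume at most $Cr^2\varrho^n\le C\epsilon/N_r$. It therefore contains a collocation point with probability $O(\epsilon)$. Discard these bumps as well.

*Case 2: $\varrho_2<r$.* Now $\varrho=r$ and $N_rr^q>\epsilon$. Let $\Omega$ be the union of the boxes $Q(\hat z_i,r)$. Put $s_j=2^{-j}\kappa N_r^{-1/q}$. Choosing $\kappa\le1$ small in terms of $\epsilon$ makes $s_0/r$ as small as we wish. Use nested grids whose cells of level $j$ have side $s_j$ and duration $s_j^2$.

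For a collocation point $\zeta\in\Omega$, let $j=j(\zeta)\ge0$ be the least level such that $Q(\zeta,8s_j)$ contains no other collocation point. Let $\tilde\chi$ be the translate of $\chi_{3s_j}$ to the centre of the level-$j$ cell containing $\zeta$. Subtract from $v$ the function
$$w_\zeta=\tilde\chi\cdot\big(G*(\tilde\chi F)\big).$$
Its support lies in $Q(\zeta,4s_j)$. These boxes are disjoint, miss $t=0$, and contain one collocation point each. Since $\tilde\chi=1$ near $\zeta$, we have $\Box w_\zeta(\zeta)=F(\zeta)$. So the corrected residual vanishes at all collocation points.

On the support of $\tilde\chi$, the convolution is at most $Cs_j^2\|F\|_\infty$ and its gradient is at most $Cs_j\|F\|_\infty$. Thus $|w_\zeta|\le\epsilon$ for small $\kappa$, and $|\Box w_\zeta|\le C\|F\|_\infty$.

The corrections are determined by the set of cells used, which we now count. Give a cell of level $j$ the weight $1+j$, and put $m=NN_rr^q$. Since $\mathbb P(j(\zeta)>l\mid\zeta)\le C2^{-lq}$, the expected total weight is $O(m)$. So the total weight is at most $Cm$ with probability at least $0.9$. At most $C_\epsilon m2^{qj}$ cells of level $j$ meet $\Omega$. The number of sets of such cells with total weight at most $Cm$ is therefore at most
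$$e^{(q+1)Cm}\prod_{j\ge0}\big(1+e^{-(q+1)(1+j)}\big)^{C_\epsilon m2^{qj}}\le e^{C'_\epsilon m}.$$

In both cases $h$ is a predictor with $|\mathcal Lh|\le C_\epsilon K/A_1^2\le K$. With probability at least $0.9$ its loss is $O(\epsilon)$, so it is good for small $\epsilon$. The predictors counted above form a class that succeeds with probability at least $0.8$. By (9) and the last count, its size is at most $C_\epsilon NH$.

For the second claim, use the same bumps without either case, taking $\varrho=r=(\epsilon'/N)^{1/(n-2)}$. Then $\int f^2\le C_\epsilon Nr^{n-2}=C_\epsilon\epsilon'$, which is small for small $\epsilon'$. Markov's inequality controls the collocation term. Finally $|f|\le C_\epsilon r^{-2}\le K$, and the left side of (9) is $O(N\ln N)$. ∎

**Proof of Lemma 4.11.** Let $r=N^{-2}$ and $s=re^{-l}$ with $l$ large. Put $k=G_r-G_s\ge0$ and $\check k(z)=k(-z)$. By (2), $L=\|k\|_2^2=l/(4\pi)+O(1)$. Define
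$$\Psi_l=L^{-1}\,G_r*\check k .$$
This function is smooth, nonnegative and supported in $Q(0,2r)$. We have $0\le G_s*\check k\le s^2\|k\|_\infty\le C$ and
$$(k*\check k)(z)=L-\tfrac12\|k(z+\cdot)-k\|_2^2 .$$
Since $\|\nabla k\|_2\le C/s$ and $\|\partial_tk\|_2\le C/s^2$, the last norm is $O(1)$ for $\|z\|\le s$. Thus $\Psi_l\le1+C/L$ everywhere, and $\Psi_l=1+O(1/L)$ on $Q(0,s)$.

Next, $L\,\Box\Psi_l=\check k-\phi_r*\check k$, and $\|\phi_r*\check k\|_2\le\|\phi_r\|_2\|k\|_1\le C$. Together with (2), this gives
$$\|\Box\Psi_l\|_2\le L^{-1/2}+C/L,\qquad\|\nabla\Psi_l\|_4\le CL^{-1/2},\qquad\|\nabla\Psi_l\|_2\le CrL^{-1/2}.$$
For any translate $\Psi$ of $\Psi_l$ and any fixed $a\ne0$,
$$\mathcal L(u^*+a\Psi)=a\Box\Psi+2a\nabla u^*\cdot\nabla\Psi+a^2|\nabla\Psi|^2 .$$
As $l,N\to\infty$, its squared $L^2$ norm is at most $(4\pi+o(1))a^2/l$. Its supremum is at most $Cs^{-4}$.

Now put $l_i=Nb(\xi_i)/4$. For each $i$ with $a(\xi_i)\ne0$, round $z_i$ to a point $\hat z_i$ of a fixed $re^{-l_i}$-net of $D$, which has at most $CN^8e^{4l_i}$ points. Set
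$$h=u^*+\sum_{i:\,a(\xi_i)\ne0}a(\xi_i)\,\Psi_{l_i}(\cdot-\hat z_i).$$
With high probability the supports are disjoint and lie in the interior of $D$. Then $h$ is a predictor with zero initial loss and residual at most $e^{C_bN}$, and $h(z_i)=u^*(z_i)+a(\xi_i)+o(1)$ for all $i$.

The law of large numbers gives the two stated loss bounds, as well as $\sum_i4l_i\le(\mathbb Eb+o(1))N^2$. Let the class consist of all functions of this form that meet the support condition and this last bound. Since $a$ and $b$ take finitely many values, its size is at most $(\mathbb Eb+o(1))N^2+O(N\ln N)$. ∎
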